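\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\tens}[1]{#1 \otimes #1}

\begin{document}

\title[Sampling from large matrices by leaving one row out]
  {Sampling from large matrices: a short proof by leaving one row out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Rudelson and Vershynin that
$O(r \log r)$ random rows of a matrix of numerical rank $r$ determine
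its low rank approximations up to a small error in the spectral norm.
The proof rests on an elementary inequality for the positive part of a
symmetric matrix under a rank one perturbation. This inequality gives
a two-term recursion in the number of sampled rows, and the theorem
follows by iterating it. We use no symmetrization, no high moments
and no matrix exponentials, and the ambient dimension never enters.
The same recursion recovers the law of large numbers for rank one
operators, and it lowers the factor $\e^{-4}$ in the sample size
to $\e^{-2}$.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the approximation of a large matrix from a few of
its rows, chosen at random. The right number of rows was found by
Rudelson and Vershynin \cite{RV}. Their theorem is usually derived
from a general concentration inequality for random matrices. We show
that it has a direct proof, which compares a sample of $j$ rows with
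a sample of $j-1$ rows.

\subsection{The spectral norm: low rank approximations}

No matrix of rank $k$ is closer to $A$ in the spectral norm than
$\s_{k+1}(A)$, the $(k+1)$-st singular value. This distance is
attained by projecting the rows of $A$ onto its top $k$ singular
vectors. The Monte-Carlo scheme of \cite{FKV, DK, DKM} uses the
singular vectors of a random sample of rows instead. The main theorem
of \cite{RV} says that a sample of almost linear size is enough.

\begin{theorem}[{\cite[Theorem 1.1]{RV}}]          \label{t: main}
  Let $A$ be a nonzero $m \times n$ matrix, and let
  $r = \|A\|_F^2 / \|A\|_2^2$ be its numerical rank. Suppose that
  $\e, \delta \in (0,1)$ and that the integer $d$ satisfies
  \begin{equation}                                 \label{sample size}
    d \ge C \Bigl( \frac{r}{\e^4 \delta} \Bigr)
          \log \Bigl( \frac{r}{\e^4 \delta} \Bigr).
  \end{equation}
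  Draw $d$ rows of $A$ independently, giving a row $x$ the
  probability $\|x\|_2^2/\|A\|_F^2$. Scale them to unit length, and
  let $\tilde{A}$ be the resulting $d \times n$ matrix. Denote by
  $P_k$ the orthogonal projection onto the span of the top $k$
  singular vectors of $\tilde{A}$ in $\R^n$. Then, with probability
  at least $1 - 2\exp(-c/\delta)$,
  \begin{equation}                                 \label{approx}
    \|A - AP_k\|_2 \le \s_{k+1}(A) + \e \|A\|_2
    \qquad \text{for all } k \ge 1.
  \end{equation}
\end{theorem}

The letters $C$ and $c$ stand for positive absolute constants.
Section~\ref{s: low rank} contains the whole proof. Its only
prerequisites are the facts of linear algebra listed in
Section~\ref{s: notation}, and the Cauchy--Schwarz and Markov
inequalities.

\begin{remark}[Optimality]
  The order $r \log r$ cannot be lowered \cite{RV}, but the power of
  $\e$ can. In Section~\ref{s: consequences} we show that
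  \eqref{approx} holds with probability at least $1-\eta$ as soon as
  $d \ge C r \e^{-2} \log(2r/(\e\eta))$. We also recover there the
  operator law of large numbers \cite[Theorem 3.1]{RV}.
  Neither result is needed for Theorem~\ref{t: main}.
\end{remark}

\subsection{Earlier proofs: moments and Laplace transforms}

The difficulty in Theorem~\ref{t: main} is to compare a sum of
independent rank one matrices with its mean, with no loss that depends
on $n$. The known arguments are of two kinds.

The first kind estimates moments of logarithmic order. The proof in
\cite{RV} symmetrizes the sum, restricts it to the span of the sample,
and applies a lemma of Rudelson \cite{R}, which comes from the
noncommutative Khintchine inequality \cite{LP}. It then solves an
inequality for the moments and converts them into tails. Khintchine
type inequalities now have elementary proofs, by summation by parts
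and a trace inequality \cite{T16}, or by creation and annihilation
operators \cite{BKNPW}. These replace Rudelson's lemma, and the steps
around it remain.

The second kind estimates the trace of a matrix exponential, following
Ahlswede and Winter \cite{AW}. Oliveira \cite{O} combines
symmetrization with the Golden--Thompson inequality. Tropp \cite{T12}
uses Lieb's concavity theorem, and the refinements in \cite{HKZ, M}
remove the ambient dimension from his bounds. Mackey, Jordan, Chen,
Farrell and Tropp \cite{MJCFT} avoid both of these theorems. They use
an exchangeable pair and a mean value trace inequality to obtain a
differential inequality for the Laplace transform, which they
integrate and optimize. Their bound contains the factor $n$, which has
to be removed before one gets Theorem~\ref{t: main}.

\subsection{The method: leaving one row out}

Our model is the identity
$$
  s \, \P\{N_d = s\} = dp \; \P\{N_{d-1} = s-1\}
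$$
for the number $N_d$ of successes in $d$ independent trials with
success probability $p$. If $s$ exceeds the mean $dp$ by a factor
$\lambda$, then deleting one trial and lowering the level by one
multiplies the probability by $\lambda$. If this can be repeated many
times, the original probability must be exponentially small.

For matrices, deleting a unit vector $y$ and lowering the level by one
means adding $I - \tens{y}$. This does not change the action of the
matrix on $y$. Lemma~\ref{l: rank one} shows that it can only increase
the action of its \emph{positive part} on $y$. The proof of the lemma
takes two displayed formulas, and it is the only point at which
noncommutativity has to be dealt with. What remains is to iterate an
inequality between two consecutive terms of a numerical sequence.

Several ingredients have precedents. The scalar iteration is the size
bias argument of Arratia and Baxendale \cite{AB}; see also \cite{GG}.
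Among the matrix arguments, the closest to ours is \cite{MJCFT}, which
is also a form of Stein's method and changes one summand at a time.
Shifting a spectral level with each rank one update is a feature of
the barrier method \cite{BSS, SV}. The passage from quadratic forms to
$P_k$ adapts an argument of Drineas and Kannan \cite{DK}, as in
\cite{RV}. What we believe to be new is Lemma~\ref{l: rank one} and
the recursion built on it. The argument is tailored to identically
distributed summands of rank one, so it is less general than the
inequalities quoted above.

\section{Notation}                                 \label{s: notation}

All matrices are real. We write $\|\cdot\|_2$ for the Euclidean norm
of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the
Frobenius norm, and $\tens{y}$ for $yy^T$. The singular values of a
matrix $B$ with $n$ columns are listed in nonincreasing order and
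padded with zeros. For $k < n$ they obey the minimax principle
$$
  \s_{k+1}(B) = \min_{\dim F = n-k} \;
                \max_{x \in F, \, \|x\|_2 = 1} \|Bx\|_2 .
$$

For symmetric matrices, $G \preceq H$ means that $H-G$ is positive
semidefinite. If $G, H \succeq 0$, then
$\tr(GH) = \|G^{1/2} H^{1/2}\|_F^2 \ge 0$.

By the spectral theorem, a symmetric matrix splits as
$H = H^+ - H^-$, where $H^\pm \succeq 0$ and $H^+ H^- = 0$.
Consequently,
\begin{equation}                                   \label{parts}
  H H^\pm = H^\pm H = \pm (H^\pm)^2, \qquad
  \|Hy\|_2^2 = \|H^+ y\|_2^2 + \|H^- y\|_2^2 .
\end{equation}

\section{Low rank approximations}                  \label{s: low rank}

We first compare a sum of independent rank one projections with its
mean. Theorem~\ref{t: main} will then follow from the minimax
principle.

\subsection{Sums of random rank one projections}

\begin{theorem}                                    \label{t: sampling}
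  Let $y_1, \ldots, y_d$ be independent copies of a random unit vector
  $y$ in $\R^n$, and let $S = \sum_{i=1}^d \tens{y_i}$. Let
  $\lambda \ge 1$, and let $t \ge 0$ be an integer. Then, with
  probability at least $1 - 2 d^3 \lambda^{-t}$,
  \begin{equation}                                 \label{sandwich}
    \lambda^{-1} \, \E S - (t+1) I
    \;\preceq\; S \;\preceq\;
    \lambda \, \E S + (t+1) I .
  \end{equation}
\end{theorem}

\begin{remark}
  Bounds that mix a multiplicative and an additive error are familiar
  in low rank approximation. See for instance \cite[Theorem 5]{CMM},
  where such a bound is deduced from a matrix Bernstein inequality.
\end{remark}

\subsection{Proof of Theorem \ref{t: sampling}}

We begin with the effect of a single vector.

\begin{lemma}                                      \label{l: rank one}
  Let $G$ be a symmetric matrix, let $y$ be a unit vector, and put
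  $H = G - I + \tens{y}$. Then
  $$
    \|H^+ y\|_2 \le \|G^+ y\|_2
    \qquad \text{and} \qquad
    \|H^- y\|_2 \ge \|G^- y\|_2 .
  $$
\end{lemma}

\begin{proof}
Since $\tens{y} = H - G + I$, we have by \eqref{parts}
\begin{align*}
  \ip{H^+ y}{G^- y}
  &= \tr \bigl[ H^+ (H - G + I) \, G^- \bigr] \\
  &= \tr \bigl[ (H^+)^2 G^- \bigr] + \tr \bigl[ H^+ (G^-)^2 \bigr]
     + \tr \bigl[ H^+ G^- \bigr] \ge 0 .
\end{align*}
Also $Hy = Gy = G^+ y - G^- y$. Therefore
$$
  \|H^+ y\|_2^2 = \ip{H^+ y}{Hy}
  \le \ip{H^+ y}{G^+ y} \le \|H^+ y\|_2 \, \|G^+ y\|_2 .
$$
This gives the first inequality. The second follows from it and
\eqref{parts}, because $\|Hy\|_2 = \|Gy\|_2$.
\end{proof}

Now let $y, y_1, y_2, \ldots$ be independent and identically
distributed, and put $\Sigma = \E \, \tens{y}$, so that
$0 \preceq \Sigma \preceq I$. For a number $\kappa > 0$ and an integer
$\ell \ge 1$, both chosen below, define
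$$
  H_j = \sum_{i=1}^j \tens{y_i} - \kappa \Sigma + (\ell - j) I,
  \qquad
  b_j^\pm = \E \|H_j^\pm y\|_2^2
  \qquad (j \ge 0).
$$
Let $j \ge 1$. Multiply the definition of $H_j$ by $(H_j^\pm)^2$ and
take the expected trace. The vectors $y_1, \ldots, y_j$ enter $H_j$
symmetrically, and $y$ is independent of them, so
$$
  \pm \, \E \tr (H_j^\pm)^3
  = j \, \E \|H_j^\pm y_j\|_2^2 - \kappa \, b_j^\pm
    + (\ell - j) \, \E \tr (H_j^\pm)^2 .
$$
We have $H_j = H_{j-1} - I + \tens{y_j}$, and $y_j$ is independent of
$H_{j-1}$. Thus Lemma~\ref{l: rank one} gives
$\E \|H_j^+ y_j\|_2^2 \le b_{j-1}^+$ and
$\E \|H_j^- y_j\|_2^2 \ge b_{j-1}^-$. Discarding the last term
according to its sign, we arrive at the recursions
\begin{align}
  0 \le \E \tr (H_j^+)^3 &\le j \, b_{j-1}^+ - \kappa \, b_j^+
     && \text{for } j \ge \ell,                    \label{rec plus} \\
  0 \le \E \tr (H_j^-)^3 &\le \kappa \, b_j^- - j \, b_{j-1}^-
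     && \text{for } 1 \le j \le \ell.              \label{rec minus}
\end{align}

\emph{The upper bound: remove $t$ vectors.}
Since $S \preceq dI$, we may assume $t < d$. Take $\kappa = \lambda d$
and $\ell = d - t$, so that $H_d = S - \lambda \E S - tI$. By
\eqref{rec plus}, $b_j^+ \le \lambda^{-1} b_{j-1}^+$ for
$\ell \le j < d$. Also $b_{\ell-1}^+ \le d^2$, because
$H_{\ell-1} \preceq \ell I \preceq dI$. Hence \eqref{rec plus} with
$j = d$ yields
$$
  \E \tr (H_d^+)^3 \le d \, b_{d-1}^+
  \le d \, \lambda^{-t} \, b_{\ell-1}^+ \le d^3 \lambda^{-t}.
$$
If the upper bound in \eqref{sandwich} fails, then $H_d$ has an
eigenvalue above $1$, so $\tr (H_d^+)^3 > 1$. By Markov's inequality,
this has probability at most $d^3 \lambda^{-t}$.

\emph{The lower bound: add $t$ vectors.}
Take $\kappa = d/\lambda$ and $\ell = d + t$, so that
$H_d = S - \lambda^{-1} \E S + tI$. By \eqref{rec minus},
$b_{j-1}^- \le \lambda^{-1} b_j^-$ for $d < j \le \ell$. Also
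$b_\ell^- \le d^2$, because
$H_\ell \succeq -\kappa \Sigma \succeq -dI$. Hence \eqref{rec minus}
with $j = d$ yields
$$
  \E \tr (H_d^-)^3 \le d \, b_d^-
  \le d \, \lambda^{-t} \, b_\ell^- \le d^3 \lambda^{-t}.
$$
If the lower bound in \eqref{sandwich} fails, then
$\tr (H_d^-)^3 > 1$, which again has probability at most
$d^3 \lambda^{-t}$. \qed

\subsection{Proof of Theorem \ref{t: main}}        \label{s: main proof}

We take $c = 1/3$. The assertion is then empty for $\delta \ge 1/2$,
so assume $\delta < 1/2$. In this case $r/(\e^4\delta) > 2$, and for
$C$ large enough \eqref{sample size} implies
\begin{equation}                                   \label{d large}
  d \ge 5, \qquad
  \frac{\e^4 d}{r} \ge \frac{180 \log d}{\delta}.
\end{equation}

Scaling $A$ does not affect $\tilde{A}$, so we may assume that
$\|A\|_F^2 = d$, and thus $\|A\|_2^2 = d/r$. The rows $y_i$ of
$\tilde{A}$ are independent copies of a random unit vector. If $x_i$
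denote the nonzero rows of $A$, then
$$
  S = \tilde{A}^T \tilde{A}, \qquad
  \E S = d \sum_i \frac{\|x_i\|_2^2}{\|A\|_F^2} \cdot
         \frac{\tens{x_i}}{\|x_i\|_2^2} = A^T A .
$$
Apply Theorem~\ref{t: sampling} with
$$
  \lambda = 1 + \frac{\e}{2}, \qquad
  t + 1 = \Bigl\lfloor \frac{\e^2 d}{12 r} \Bigr\rfloor ;
$$
here $t \ge 0$ by \eqref{d large}. Since $\log \lambda \ge \e/3$, the
probability that \eqref{sandwich} fails is at most
$$
  2 d^3 \lambda^2 \exp \Bigl( - \frac{\e^3 d}{36 r} \Bigr)
  \le 5 \, d^{\,3 - 5/\delta} \le e^{-1/\delta}.
$$

Suppose that \eqref{sandwich} holds, and let $x$ be a unit vector in
$\ker P_k$. Then $\|\tilde{A}x\|_2 \le \s_{k+1}(\tilde{A})$. The upper
bound in \eqref{sandwich} and the minimax principle give
$\s_{k+1}(\tilde{A})^2 \le \lambda \s_{k+1}(A)^2 + t + 1$. The lower
bound now gives
\begin{align*}
  \|Ax\|_2^2 \le \lambda \bigl( \|\tilde{A}x\|_2^2 + t + 1 \bigr)
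  &\le \lambda^2 \s_{k+1}(A)^2 + 3(t+1) \\
  &\le \lambda^2 \s_{k+1}(A)^2 + \frac{\e^2}{4} \|A\|_2^2 .
\end{align*}
Taking square roots and the supremum over $x$, we conclude that
$$
  \|A - AP_k\|_2
  \le \Bigl( 1 + \frac{\e}{2} \Bigr) \s_{k+1}(A) + \frac{\e}{2} \|A\|_2
  \le \s_{k+1}(A) + \e \|A\|_2 ,
$$
which is \eqref{approx}. \qed

\section{Two further consequences}                 \label{s: consequences}

So far we have used one pair $(\lambda, t)$ for all directions. Letting
the pair depend on the direction turns \eqref{sandwich} into a purely
additive bound for lengths.

\begin{proposition}                                \label{p: lengths}
  For $S$ as in Theorem~\ref{t: sampling}, put
  $$
    W = \sup_{\|x\|_2 = 1}
        \bigl| \ip{Sx}{x}^{1/2} - \ip{(\E S)x}{x}^{1/2} \bigr| .
  $$
  Then $\P\{W > 3h\} \le 4 d^4 e^{-h^2}$ for every $h > 0$.
\end{proposition}

\begin{proof}
The bound is trivial for $h < 1$, and $W \le \sqrt{d}$ always. So let
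$1 \le h \le \sqrt{d}$. With probability at least
$1 - 4d^4 e^{-h^2}$, the inequalities \eqref{sandwich} hold for all
$t = 1, \ldots, 2d$ with $\lambda = \exp(h^2/t)$. Assume this event.
Given a unit vector $x$, put
$$
  u = \ip{(\E S)x}{x}^{1/2}, \qquad v = \ip{Sx}{x}^{1/2}, \qquad
  t = \lceil uh + h^2 \rceil \le 2d .
$$
As $h^2/t \le 1$, we have $\lambda \le 1 + 2h^2/t$ and
$\lambda^{-1} \ge 1 - h^2/t$. Moreover, $u^2 h^2/t \le uh$ and
$t + 1 \le uh + 3h^2$. Hence \eqref{sandwich} gives
$$
  (u - 3h)(u + h) = u^2 - 2uh - 3h^2
  \le v^2 \le u^2 + 3uh + 3h^2 .
$$
It follows that $|v - u| \le 3h$.
\end{proof}

\subsection{The dependence on the accuracy}

\begin{corollary}
  For every $d \ge 1$ and $\e > 0$, the conclusion \eqref{approx} of
  Theorem~\ref{t: main} holds with probability at least
  $1 - 4 d^4 \exp \bigl( -\e^2 d/(36 r) \bigr)$.
\end{corollary}

\begin{proof}
Normalize $A$ as in Section~\ref{s: main proof}. On the unit sphere,
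$\|Ax\|_2$ and $\|\tilde{A}x\|_2$ differ by at most $W$. By the minimax
principle, every unit vector $x \in \ker P_k$ satisfies
$$
  \|Ax\|_2 \le \s_{k+1}(\tilde{A}) + W \le \s_{k+1}(A) + 2W .
$$
Apply Proposition~\ref{p: lengths} with
$6h = \e \|A\|_2 = \e \sqrt{d/r}$.
\end{proof}

\subsection{The law of large numbers for rank one operators}

\begin{corollary}[{\cite[Theorem 3.1]{RV}}]
  Let $z_1, \ldots, z_d$, where $d \ge 2$, be independent copies of a
  random vector $z$ in $\R^n$ such that $\|z\|_2 \le M$ almost surely
  and $\|\E \, \tens{z}\|_2 \le 1$. Put
  $$
    Z = \Bigl\| \frac{1}{d} \sum_{i=1}^d \tens{z_i}
                - \E \, \tens{z} \Bigr\|_2,
    \qquad a = 64 M \sqrt{\frac{\log d}{d}} .
  $$
  Then $\P\{Z > \tau\} \le 2 \exp(-\tau^2/a^2)$ for all
  $\tau \in (0,1)$. If $a < 1$, then also $\E Z \le a$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{p: lengths} to the unit vector
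$$
  y = \Bigl( z/M, \, \sqrt{1 - \|z\|_2^2/M^2} \Bigr) \in \R^{n+1},
$$
and put $V = MW/\sqrt{d}$. For a unit vector $x \in \R^n$, the numbers
$(\frac{1}{d} \sum_i \ip{z_i}{x}^2)^{1/2}$ and
$(\E \ip{z}{x}^2)^{1/2}$ differ by at most $V$, and the second is at
most $1$. Thus $Z \le 2V + V^2$.

Take $h^2 = 7 s^2 \log d$. Since $3\sqrt{7} < 8$ and $4d^4 \le d^6$,
we get
$$
  \P\{V > sa/8\} \le \min \bigl( 1, d^{\,6 - 7s^2} \bigr)
  \le 2^{1 - s^2} \qquad \text{for all } s > 0 .
$$
If $Z > \tau$ and $\tau < 1$, then $V > \tau/3$, so the choice
$s = 8\tau/(3a)$ gives the tail bound. Integration gives
$\E V^2 \le (2/\log 2)(a/8)^2 \le a^2/16$. Therefore
$\E Z \le a/2 + a^2/16$, which is at most $a$ when $a < 1$.
\end{proof}

\end{document}
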